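# Optimal Inference in Log-linear Models by Perturbing Only the Query of a Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model over $n$ feature vectors can be sampled by retrieving about $\sqrt n$ of them from an unmodified Maximum Inner Product Search index. For estimating expectations, this cost is known to be optimal if the index is queried only at the parameter vector. We determine the cost when the query may be perturbed. For unit vectors with pairwise inner products at most $\rho$, a random walk driven by Gaussian perturbations samples from the model, and estimates its partition function and expectations, with
$$\tilde O\big(n^{(1-\sqrt{1-\rho})/2}\big)$$
retrievals. It works at every temperature and needs no preprocessing beyond the given index. No adaptive algorithm with the same access has a smaller exponent. Both bounds follow from a characterization for arbitrary sets of unit vectors: the cost is governed by the slack in the union bound for the Gaussian process that the vectors index.

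## 1 INTRODUCTION

A log-linear model gives each state a probability proportional to the exponential of an inner product. Output layers of language models, recommendation policies and attention all have this form. The feature vectors stay fixed while the parameter vector changes, and there are too many of them to scan each time.

Mussmann, Levy and Ermon (2017) showed that a Maximum Inner Product Search (MIPS) index makes the scan unnecessary. The top $\sqrt n$ states and $\sqrt n$ random states suffice for sampling and for estimating the partition function. Their method leaves the stored vectors unchanged, treats the index as a black box, and uses fresh randomness for each sample.

Zharkov et al. (2026) proved that $\sqrt n$ retrievals are necessary for estimating expectations with one index of unmodified vectors. The known worst-case improvements build several indices or add a random coordinate to every vector. They require control over the construction of the index, and their randomness is fixed when it is built.

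That lower bound assumes that the index is asked only about the parameter vector $\theta$. But an index accepts any query, so we can also ask it about $\theta$ plus noise. A single such answer has the wrong distribution, because similar vectors receive correlated noise. We show how to remove this bias and determine the price of doing so.

Our results are the following.

- We give a random walk that makes at most two top-1 searches per step and has the model as its stationary law on the database. It samples, and estimates partition functions and expectations, with $\tilde O(\kappa(V))$ retrievals. Here $\kappa(V)\le\sqrt n$ is an explicit geometric parameter of the database $V$.
- We prove a lower bound in terms of the same parameter. For every $V$, an algorithm that handles rotated pieces of $V$ placed among random vectors needs $\kappa(V)$ retrievals, up to logarithmic factors and one factor of the dimension.
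- We compute the optimal exponent when each vector has at most $n^a$ neighbors of inner product above $\rho$, for all $a$ and $\rho$ (Table 1). It is below $1/2$ whenever $\rho<1$ and $a<1/2$.
- The walk tolerates approximate search. Search errors slow it down but do not change its stationary law.

| $\rho$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Mussmann et al. (2017) | 0.5 | 0.5 | 0.5 | 0.5 |
| Optimal, $a=0$ | 0.067 | 0.146 | 0.250 | 0.342 |
| Optimal, $a=0.1$ | 0.120 | 0.186 | 0.277 | 0.359 |

*Table 1: Exponent of $n$ in the number of vectors retrieved per sample.*

## 2 BACKGROUND

### 2.1 LOG-LINEAR MODELS

We identify states with their feature vectors. For a database $V=\{v_1,\dots,v_n\}\subset\mathbb R^d$ and a parameter $\theta\in\mathbb R^d$, let
$$w(v)=e^{\theta\cdot v},\qquad Z=\sum_{v\in V}w(v),\qquad p(v)=w(v)/Z.$$

**Assumption:** The vectors have unit norm and are at distance at least $\Delta\in(0,1]$ from one another.

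The experiments of Mussmann et al. (2017) use unit vectors, and their theoretical index also equalizes norms. Our costs depend only polylogarithmically on $1/\Delta$. There is no restriction on $\theta$.

### 2.2 GAUSSIAN VARIABLES

Throughout, $g\sim N(0,I_d)$ and $\bar\Phi$ is the upper tail of the standard normal distribution. For $z\ge0$,
$$\Omega\Big(\frac{e^{-z^2/2}}{1+z}\Big)\le\bar\Phi(z)\le e^{-z^2/2}.\tag{1}$$
Define $z_m$ by $\bar\Phi(z_m)=1/m$, with $z_1=-\infty$. Then $z_m\le\sqrt{2\ln m}$, and the ratio of the two sides tends to $1$. For a set $Y$ of unit vectors, write
$$H_Y(z)=\Pr\Big[\max_{v\in Y}g\cdot v\ge z\Big].$$

**Proposition 2.1** (Slepian, 1962). *Suppose $Y$ contains $\ell$ vectors with pairwise inner products at most $\rho\in[0,1]$. Then, for independent standard normals $g_0,\dots,g_\ell$,*
$$H_Y(z)\ge\Pr\Big[\sqrt\rho\,g_0+\sqrt{1-\rho}\max_{1\le i\le\ell}g_i\ge z\Big].$$

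### 2.3 MAXIMUM INNER PRODUCT SEARCH

**Definition 2.1** (Access model). An algorithm is given $n$, $\theta$ and a promised class of databases. It learns about $V$ through two operations, chosen adaptively.

- $\mathrm{Search}(q,k)$ returns the $k$ vectors with the largest $q\cdot v$, with their indices. Any $q\in\mathbb R^d$ is allowed, and ties go to the smaller index.
- $\mathrm{Read}(i)$ returns $v_i$.

The *cost* is the total number of vectors returned. In the *search-only* model there are no reads, and $n$ is only an upper bound on $|V|$.

The search-only model describes a database behind a retrieval interface. At $\theta=0$, inference in that model means sampling a uniform entry and estimating the number of entries.

## 3 METHOD

### 3.1 VISIBILITY

Suppose a set $Y$ of $m$ equally likely states carries half of the probability. Another $m$ states of the same weight, spread over the sphere, will win the search at $\theta+g$ unless some $v\in Y$ has $g\cdot v$ above roughly $z_m$. This suggests the following definition.

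**Definition 3.1** (Visibility). The *visibility* of a nonempty set $Y$ is $h(Y)=H_Y(z_{|Y|})$. Let
$$\kappa(V)=\max_{\emptyset\ne Y\subseteq V}\min\Big\{\frac1{h(Y)},\frac n{|Y|}\Big\},\qquad \kappa_{\rm s}(V)=\max_{\emptyset\ne Y\subseteq V}\frac1{h(Y)}.$$

The union bound for $h(Y)$ equals $1$, so $1/h(Y)$ is its slack. The two terms in $\kappa$ are the times needed to find $Y$ by random searches and by random reads. Since $h(Y)\ge1/|Y|$, we have $1\le\kappa(V)\le\sqrt n$.

**Lemma 3.1.** *We have $H_Y(z)\ge|Y|\,h(Y)\,\bar\Phi(z)$ for $z\ge z_{|Y|}$. The reverse inequality holds for $z\le z_{|Y|}$.*

*Proof.* The maximizer of $g\cdot v$ over $Y$ is almost surely unique. Given $g\cdot v=t$, write $g=tv+g^\perp$. Then $v$ is the unique maximizer exactly when $t(1-v\cdot v')>g^\perp\cdot v'$ for all other $v'\in Y$. The probability $\psi_v(t)$ of this event is nondecreasing in $t$. Hence, for a standard normal $t$,
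$$\frac{H_Y(z)}{\bar\Phi(z)}=\sum_{v\in Y}\mathbb E[\psi_v(t)\mid t\ge z]$$
is nondecreasing in $z$. At $z_{|Y|}$ it equals $|Y|h(Y)$. ∎

### 3.2 SAMPLING

We first explain the idea. A random query that scores a vector $v$ highly may still return a different vector. If we then move the query by a Brownian motion with drift $v$, the winner changes several times and finally becomes $v$.

The algorithm does not know $v$, so it cannot follow this motion. It uses its *current state* as the drift, watches one short stretch of the motion, and treats a change of winner as a Metropolis proposal. An extra state $\circ$, called the hub, issues queries with no drift. The analysis shows that these local moves can carry all the ideal trajectories at once.

Let $K\ge\kappa(V)$ be known, and let $\delta\in(0,1)$. For a large absolute constant $C_0$, put
$$N=\frac{C_0nK}{\delta^2\Delta},\qquad\Lambda=\ln N,\qquad\alpha=\frac1{3000\Lambda^2},\qquad t_j=(1+\alpha)^{j-1}.$$
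Let $J$ be the first index with $t_J\ge56\Lambda/\Delta^2$, so $J=O(\Lambda^3)$. The notation $\tilde O$ hides powers of $\Lambda$ and of $\ln(1/\epsilon)$, where $\epsilon$ is an estimation accuracy.

The hub has a weight $\tau>0$, chosen below. Set $u(v)=w(v)/\tau$ and $u(\circ)=1$.

For a state $x\in V\cup\{\circ\}$, let $P_x$ be the law of the noise sequence
$$\xi_j=t_jx+B_{t_j},\qquad j=1,\dots,J.$$
Here $B$ is a standard Brownian motion in $\mathbb R^d$, and $\circ$ is read as the zero vector. Define the winners and likelihoods by
$$W_j=\mathrm{Search}(\theta+\xi_j,1),\qquad L_j(v)=u(v)\,e^{\xi_j\cdot v-t_j/2},\qquad L_j(\circ)=1.$$
The winner $W_j$ maximizes $L_j$ over $V$. Because $\|v\|=1$, the Gaussian change of measure gives
$$u(x)\,\mathbb E_x[F]=\mathbb E_\circ[L_j(x)F]\tag{2}$$
for every nonnegative function $F$ of $\xi_1,\dots,\xi_j$.

> **Algorithm 1: One Step of the Perturbed-Query Walk**
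>
> **Input:** $\theta$, $\tau$, current state $x$
>
> With probability $1/2$, stay. Otherwise choose one of the following $2J$ moves uniformly.
>
> - *Read move.* If $x=\circ$, read a uniform $v$ and go there with probability $\min\{1,nu(v)\}$. If $x\ne\circ$, go to $\circ$ with probability $\min\{1,1/(nu(x))\}$.
> - *Probe move $j$, for $j\le J$.* Draw $\xi_j$ from $P_x$. Set $\Pi=\{\circ,W_j\}$ and $i=j$.
> - *Handover move $j$, for $j<J$.* Draw $(\xi_j,\xi_{j+1})$ from $P_x$. Set $\Pi=\{W_j,W_{j+1}\}$ and $i=j+1$.
>
> In a probe or handover, if $\Pi=\{x,x'\}$ with $x'\ne x$, go to $x'$ with probability $\min\{1,L_i(x')/L_i(x)\}$. In all other cases, stay.

In the search-only model, the read move does nothing and we require $K\ge\kappa_{\rm s}(V)$.

**Theorem 3.1.** *Algorithm 1 is reversible with respect to*
$$\pi(v)=\frac{w(v)}{Z+\tau},\qquad\pi(\circ)=\frac{\tau}{Z+\tau}.$$

*Proof.* Since $\pi\propto u$, it suffices that $u(x)\Pr[x\to x']$ be symmetric for each move. For the read move it equals $\min\{1/n,u(v)\}$ in both directions. For any other move, (2) shows that it equals
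$$\mathbb E_\circ\big[\mathbf 1\{\Pi=\{x,x'\}\}\min\{L_i(x),L_i(x')\}\big].\qquad∎$$

#### 3.2.1 Runtime

A step has cost at most $2$ and uses $O(d)$ further arithmetic operations and random draws. A *run* consists of $T=\lceil K\Lambda^9\rceil$ steps started at $\circ$.

**Theorem 3.2.** *If $\tau\ge Z$, the last state of a run is within total variation distance $\delta$ of $\pi$.*

Section 7.2 proves this theorem, which is the main step of the upper bound.

#### 3.2.2 Choosing $\tau$

A run ends in $V$ with probability close to $\beta=Z/(Z+\tau)$. We lower $\tau$ until this probability is a constant.

> **Algorithm 2: Choosing the Hub Weight**
>
> Set $\tau=n\cdot w(\mathrm{Search}(\theta,1))$.
>
> Repeat at most $1+2\log_2n$ times:
> - Estimate $\beta$ to within $1/24$ from independent runs.
> - If the estimate is at least $7/24$, stop. Otherwise halve $\tau$.
>
> **return** $\tau$

To draw a sample, we then repeat runs until one ends in $V$.

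**Theorem 3.3.** *In either model, a sample within total variation distance $\delta$ of $p$ can be drawn at cost $\tilde O(K)$, with $\tilde O(dK)$ further operations. When reads are available, an exact sample can be drawn at expected cost $\tilde O(K)$.*

See Section 7.3. The exact version uses a correction step with probability $O(1/n)$. We bound the retrieval cost of that step but not its computation.

### 3.3 PARTITION FUNCTION AND EXPECTED VALUE ESTIMATION

The same runs give both estimates. If a fraction $\hat\beta$ of them end in $V$, set $\hat Z=\tau\hat\beta/(1-\hat\beta)$. For a vector-valued function $f$ with $\|f(v)\|_2\le C$, let $\hat F$ be the average of $f$ over those endpoints.

**Theorem 3.4.** *In either model and for $\epsilon\in(0,1)$, cost $\tilde O(K/\epsilon^2)$ suffices to ensure, with probability $1-\delta$,*
$$|\hat Z-Z|\le\epsilon Z\qquad\text{and}\qquad\|\hat F-\mathbb E_pf\|_2\le\epsilon C.$$

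This is also proved in Section 7.3. Taking $f(v)=v$ gives the expectation in the gradient of the log-likelihood, and taking value vectors gives attention. No randomness is kept between calls. The guarantees therefore hold when each $\theta$ depends on earlier outputs, as it does in learning.

### 3.4 SEPARATED DATABASES

**Definition 3.2.** For $\rho\in(0,1)$ and $a\in[0,1]$, a database is *$(\rho,a)$-separated* if each $v$ has at most $n^a$ vectors $v'$, itself included, with $v\cdot v'>\rho$.

Put $s=\sqrt{1-\rho}$ and define
$$\gamma(b)=\begin{cases}\min\{a,b\}&\text{if }b\le a/\rho,\\[2pt](\sqrt b-s\sqrt{b-a})^2/\rho&\text{if }b>a/\rho,\end{cases}$$
$$\chi(\rho,a)=\begin{cases}\dfrac12-\dfrac12\sqrt{1-\dfrac{(\rho+(1-\rho)a)^2}{\rho}}&\text{if }a<\dfrac\rho{1+\rho},\\[8pt]\min\{a,1/2\}&\text{otherwise.}\end{cases}$$

**Theorem 3.5.** *A $(\rho,a)$-separated database satisfies $\kappa(V)=O(n^{\chi(\rho,a)}\ln n)$ and $\kappa_{\rm s}(V)=O(n^{\gamma(1)}\ln n)$, with absolute constants.*

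Section 7.4 has the proof. For $a=0$ the two exponents are
$$\chi(\rho,0)=\frac{1-\sqrt{1-\rho}}2,\qquad\gamma(1)=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}.$$
In particular, the cost is polylogarithmic if all pairwise inner products are $O(1/\ln n)$. This holds with high probability for random unit vectors in dimension $d\ge\ln^3n$.

### 3.5 APPROXIMATE TOP ELEMENTS

The proof of Theorem 3.1 never uses that $W_j$ is a maximizer. The stationary law is thus correct for any index whose answer is a fixed measurable function of the query. For the runtime, we need accuracy only within the radius
$$R=t_J+\sqrt{t_J}\,\big(\sqrt d+4\sqrt\Lambda\big).$$

**Definition 3.3.** An index has *error $c$* if, whenever $\|q-\theta\|\le R$, its top-1 answer $v$ satisfies $q\cdot v\ge\max_{v'\in V}q\cdot v'-c$.

**Theorem 3.6.** *Suppose the index has error $c\le\ln n$, and multiply the initial $\tau$ in Algorithm 2 by $e^c$. Then Theorems 3.2–3.4, apart from the exact sampler, hold whenever*
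$$K\ge\max_{\emptyset\ne Y\subseteq V}\min\Big\{\frac{e^c}{h(Y)},\frac n{|Y|}\Big\}.\tag{3}$$
*In the search-only model, the term $n/|Y|$ is omitted.*

With reads, the right side of (3) is at most $\min\{e^c\kappa(V),\,e^{c/2}\sqrt n\}$.

## 4 LOWER BOUNDS

We now show that low visibility obstructs every algorithm, including those that use adaptive queries of unlimited precision and long top-$k$ lists.

### 4.1 ARBITRARY DATABASES

Let $Y$ be a set of $m\le n/4$ unit vectors in $\mathbb R^d$. Pad with zeros so that $d\ge\ln^2n$. Fix $\eta\in(0,1)$, and draw independent uniform unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^d$. We build two databases in $\mathbb R^{d+1}$.

- $V_0$ has *decoys* $(\omega_i,0)$ at the indices $i\le m$. It has *fillers* $(\sqrt{1-\eta^2}\,\omega_i,-\eta)$ at the other indices.
- $V_1$ replaces the fillers at a uniformly random set $I$ of $m$ filler indices by the vectors $(Uv,0)$, $v\in Y$. Here $U$ is a uniformly random rotation.

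The parameter is $\theta=(0,\,2\eta^{-1}\ln n)$. Fillers then have weight $n^{-2}$, and all other vectors have weight $1$. In the search-only model, we delete the fillers from both databases.

**Theorem 4.1.** *Let $n$ be large, and let a class $\mathcal C$ contain both $V_0$ and $V_1$ with probability at least $0.99$. Consider an algorithm that samples within total variation distance $1/10$ on all of $\mathcal C$, or one that estimates $Z$ to relative error $1/4$ with probability $2/3$ on all of $\mathcal C$. On some member of $\mathcal C$, its expected cost is*
$$\Omega\Big(\frac1{d\ln n}\min\Big\{\frac1{h(Y)},\frac nm\Big\}\Big).$$
*In the search-only model, the term $n/m$ is omitted.*

Section 7.5 contains the proof.

Given any database $V$, take $Y\subseteq V$ attaining $\kappa(V)$. If $|Y|>n/4$, pass to a subset of size $\lfloor n/4\rfloor$, which raises $h$ by a factor of at most $5$ by Lemma 3.1. The lower bound becomes $\Omega(\kappa(V)/(d\ln n))$, and likewise for $\kappa_{\rm s}$.

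So for every class closed under this construction, the optimal cost is the supremum of $\kappa$ over the class, up to a factor $\tilde O(d)$.

### 4.2 SEPARATED DATABASES

**Theorem 4.2.** *Fix $\rho\in(0,1)$ and $a\in[0,1]$. On $(\rho,a)$-separated databases, both tasks of Theorem 4.1 need expected cost $n^{\chi(\rho,a)-o(1)}$. In the search-only model they need $n^{\gamma(1)-o(1)}$. This holds even with $d=O(\ln^3n)$, $\Delta=1/\ln n$ and $\|\theta\|=O(\ln n)$.*

The proof is given in Section 7.6. Both exponents of Theorem 3.5 are therefore optimal.

## 5 RELATED WORK

The closest work uses MIPS as a black box. Mussmann et al. (2017) give the $\sqrt n$ bound, with an extra factor $e^{c/2}$ for approximate search. Zharkov et al. (2026) show that $\Theta(\sqrt n/\epsilon)$ is optimal for attention with one index and an unperturbed query. Their hard instance uses orthonormal vectors, on which our cost is polylogarithmic for constant $\epsilon$. They also ask for methods that are provably robust to approximate search, and Theorem 3.6 gives one in our model.

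If the index may be rebuilt, estimation is cheaper. Mussmann and Ermon (2016) append stored Gumbel noise to the vectors. Mussmann et al. (2026) retrieve $O(\epsilon^{-2}\log n)$ vectors from $O(\log n)$ indices. Zharkov et al. retrieve $O(\epsilon^{-2})$ after appending one random coordinate. Our lower bounds do not apply to these methods, or to others that inspect the database in advance.

A second line of work perturbs the objective of an optimizer. Perturb-and-MAP (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012) and random weighting (Barvinok and Samorodnitsky, 2003) use low-dimensional noise to obtain approximate samples and bounds on $\ln Z$. Bendada et al. (2025) return the nearest neighbor of a query perturbed by von Mises–Fisher noise. They show asymptotic agreement with the softmax for uniformly random vectors. Dalvi et al. (2011) sample hidden points in the plane through a nearest neighbor oracle, using Voronoi cells.

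Several of our tools are borrowed. Observing a vector through a drifting Brownian motion is a form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Correcting crude weights by a walk along a refinement goes back to Sinclair and Jerrum (1989). The hub is an artificial atom in the sense of Brockwell and Kadane (2005), and the mixing proof is a flow argument (Sinclair, 1992). Hiding a cluster behind a sparse hitting set is the idea behind the lower bounds for interval queries of Ron and Tsur (2014), who build on Stockmeyer (1985).

## 6 CONCLUSION

With an unmodified index and free choice of queries, the cost of inference is set by the subset of the database that is hardest to find. The exponent $1/2$ is forced only by clusters of about $\sqrt n$ nearly identical vectors. For separated databases the optimal exponent has a closed form, and Gaussian perturbations attain it.

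The bounds count retrievals. They do not include the internal time of the index, which may be larger on perturbed queries. We have not optimized the logarithmic factors or run experiments. The optimal dependence on $\epsilon$ remains open, and for very small $\epsilon$ the earlier bound $O(\sqrt n/\epsilon)$ is better than Theorem 3.4.

## 7 APPENDIX

### 7.1 VALUE OF $c$

Sections 7.2 and 7.3 assume an index of error $c\le\ln n$ and a value $K$ satisfying (3). They therefore prove Theorem 3.6 as well. An exact index has $c=0$. All implied constants are absolute, and $N$ is large because $C_0$ is.

### 7.2 RUNTIME OF THE WALK

Assume $\tau\ge Z$, so that $\sum_{v\in V}u(v)\le1$. We first show that under $P_v$ the winners end at $v$, and that no handover on the way is much less likely than $v$.

**Lemma 7.1.** *Let $u(v)\ge1/N$. Let $G_v$ be the event that*

1. *$L_i(W_i)\ge e^{-c}L_i(v)$ for all $i\le J$,*
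2. *$L_{i+1}(W_i)\ge e^{-c-1}L_{i+1}(v)$ for all $i<J$, and*
3. *$W_J=v$.*

*Then $P_v(G_v)\ge1-N^{-3}$.*

*Proof.* We exclude three kinds of bad events.

First, Gaussian concentration gives $P_v(\|\xi_i\|>R)\le N^{-8}$ for each $i$.

Next, fix $i$ and $v'\ne v$, and let $r=\|v-v'\|$, so that $v\cdot(v-v')=r^2/2$. Call $(i,v')$ *far* if $t_ir^2\ge56\Lambda$, and *near* otherwise. Every pair with $i=J$ is far.

For a far pair, $X=\xi_i\cdot(v-v')$ has law $N(t_ir^2/2,\,t_ir^2)$. Thus
$$P_v(X\le2\Lambda)\le e^\Lambda\,\mathbb E_ve^{-X/2}=e^{\Lambda-t_ir^2/8}\le N^{-6}.$$

For a near pair, $X'=(\xi_{i+1}-\xi_i)\cdot(v-v')$ is normal with variance $\alpha t_ir^2\le1/(48\Lambda)$ and mean at most $1/2$. Thus $P_v(X'>1)\le N^{-6}$.

These bad events have total probability at most $JnN^{-6}\le N^{-3}$. Suppose none occurs.

Item 1 is then the guarantee of the index. If $W_i=v'\ne v$, item 1 implies
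$$\xi_i\cdot(v-v')\le c+\ln\frac{u(v')}{u(v)}\le2\Lambda,$$
so $(i,v')$ is near. This proves item 3. It also gives
$$\frac{L_{i+1}(v')}{L_{i+1}(v)}=\frac{L_i(v')}{L_i(v)}\,e^{-X'}\ge e^{-c-1},$$
which is item 2. When $W_i=v$, item 2 is immediate. ∎

Let $M$ be the transition matrix of Algorithm 1. Its Dirichlet form is
$$\mathcal E(f)=\sum_{\{x,x'\}}\pi(x)M(x,x')\,(f(x)-f(x'))^2,$$
where the sum is over unordered pairs. If $f(\circ)=0$, the proof of Theorem 3.1 gives $\mathcal E(f)=\pi(\circ)\mathcal D(f)/(4J)$, where
$$\begin{aligned}\mathcal D(f)={}&\sum_{v\in V}\min\{1/n,u(v)\}f(v)^2+\sum_{i\le J}\mathbb E_\circ\big[\min\{1,L_i(W_i)\}f(W_i)^2\big]\\&+\sum_{i<J}\mathbb E_\circ\big[\Gamma_i\,(f(W_{i+1})-f(W_i))^2\big]\end{aligned}$$
and $\Gamma_i=\min\{L_{i+1}(W_i),L_{i+1}(W_{i+1})\}$. The first sum is absent in the search-only model.

**Lemma 7.2.** *Let $2\le m\le N$ and $S=\{v\in V:1/m<u(v)\le2/m\}$. If $f(\circ)=0$, then*
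$$\sum_{v\in S}u(v)f(v)^2\le O(KJ\sqrt\Lambda)\,\mathcal D(f).$$

*Proof.* If reads are available and $n/m\le K$, then $u(v)\le2K\min\{1/n,u(v)\}$ on $S$, and the first sum in $\mathcal D$ suffices.

Assume otherwise. Since $|S|<m$, condition (3) gives $h(Y)\ge e^c/K$ for every nonempty $Y\subseteq S$.

*Step 1: disjoint starting events.* Let $z=\sqrt{2\ln m}$, and let $j$ be the first index with $t_j\ge z^2$. As $t_1<z^2\le t_J$, this index exists and $t_j\le(1+\alpha)z^2$. Under $P_\circ$, the vector $g=\xi_j/\sqrt{t_j}$ is standard normal. By (1),
$$\sigma:=\frac{e^c\,\bar\Phi(z)}K=\Omega\Big(\frac{e^c}{mK\sqrt\Lambda}\Big).$$

For every nonempty $Y\subseteq S$ we have $z\ge z_{|Y|}$, so Lemma 3.1 gives
$$P_\circ\Big(\bigcup_{v\in Y}\{g\cdot v\ge z\}\Big)\ge\sigma|Y|.$$
This is Hall's condition. Apply the max-flow min-cut theorem between $S$ and the finitely many cells cut out by these halfspaces. Then split each cell according to the flow, which is possible because Gaussian measure has no atoms.

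We obtain pairwise disjoint events $A_v\subseteq\{g\cdot v\ge z\}$, determined by $\xi_j$, with $P_\circ(A_v)=\sigma$. On $A_v$,
$$\ln L_j(v)\ge-\frac{z^2}2+z\sqrt{t_j}-\frac{t_j}2=-\frac{(\sqrt{t_j}-z)^2}2\ge-\frac{\alpha^2z^2}8\ge-1.\tag{4}$$

*Step 2: continue with drift $v$.* Define a measure on noise sequences by
$$d\mu_v=\mathbf 1_{A_v}\frac{L_J(v)}{L_j(v)}\,dP_\circ.$$
The ratios $L_i(v)/L_j(v)$, for $i\ge j$, form a $P_\circ$-martingale starting at $1$. Hence $\mu_v$ has total mass $\sigma$. Together with (4), this also gives
$$\int F\,d\mu_v\le e\,\mathbb E_\circ[\mathbf 1_{A_v}L_i(v)F]\tag{5}$$
for $i\ge j$ and every nonnegative function $F$ of $\xi_1,\dots,\xi_i$.

Taking $i=J$ and using (2), we get $\mu_v\le e\,u(v)P_v$. By Lemma 7.1, the complement of $G_v$ has $\mu_v$-mass at most $2e/(mN^3)$. This is at most $\sigma/2$, because $K\le N$. Therefore $\mu_v(G_v)\ge\sigma/2$.

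*Step 3: follow the winners.* On $G_v$, the sequence $\circ,W_j,\dots,W_J$ ends at $v$. By Cauchy–Schwarz,
$$f(v)^2\le J\Big(f(W_j)^2+\sum_{i=j}^{J-1}(f(W_{i+1})-f(W_i))^2\Big).\tag{6}$$
We integrate (6) over $G_v$ with respect to $\mu_v$.

For the first term, item 1 and (4) give $L_j(W_j)\ge e^{-c-1}$ on $A_v\cap G_v$. On functions of $\xi_j$, the measure $\mu_v$ is $P_\circ$ restricted to $A_v$. So
$$\int_{G_v}f(W_j)^2\,d\mu_v\le e^{c+1}\,\mathbb E_\circ\big[\mathbf 1_{A_v}\min\{1,L_j(W_j)\}f(W_j)^2\big].$$

For the $i$th increment, items 1 and 2 show that $G_v$ lies in the event $\{L_{i+1}(v)\le e^{c+1}\Gamma_i\}$. This event depends only on $\xi_i$ and $\xi_{i+1}$. So (5), at index $i+1$, gives
$$\int_{G_v}(f(W_{i+1})-f(W_i))^2\,d\mu_v\le e^{c+2}\,\mathbb E_\circ\big[\mathbf 1_{A_v}\Gamma_i\,(f(W_{i+1})-f(W_i))^2\big].$$

In both bounds, the right side depends on $v$ only through $\mathbf 1_{A_v}$. The events $A_v$ are disjoint, so summing over $v\in S$ yields
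$$\frac\sigma2\sum_{v\in S}f(v)^2\le Je^{c+2}\,\mathcal D(f).$$
The lemma follows from $u(v)\le2/m$ and the lower bound on $\sigma$. ∎

**Theorem 3.2.** *If $\tau\ge Z$, the last state of a run is within total variation distance $\delta$ of $\pi$.*

*Proof.* Let $f$ take values in $[0,2]$. Apply Lemma 7.2 to $f-f(\circ)$ for each of the $O(\Lambda)$ powers of two $m\in[2,N]$. The vectors not covered have $u(v)<2/N$, so their total $\pi$-mass is at most $2n/N$. Hence
$$\mathrm{Var}_\pi f\le\sum_v\pi(v)(f(v)-f(\circ))^2\le A\,\mathcal E(f)+\frac{8n}N,\tag{7}$$
where $1\le A=O(KJ^2\Lambda^{3/2})=O(K\Lambda^{15/2})$.

Let $f_t$ be the density, with respect to $\pi$, of the state after $t$ steps. By reversibility, $f_{t+1}=Mf_t$. Since $\pi(\circ)\ge1/2$, every $f_t$ takes values in $[0,2]$, and $\mathrm{Var}_\pi f_0\le1$.

The chain is lazy, so its eigenvalues lie in $[0,1]$. Therefore $\mathrm{Var}_\pi f_{t+1}\le\mathrm{Var}_\pi f_t-\mathcal E(f_t)$. Combining this with (7) and $T\ge A\Lambda$ gives
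$$\mathrm{Var}_\pi f_T\le e^{-T/A}+\frac{8n}N\le\frac{9n}N\le\delta^2.$$
The total variation distance is at most $\frac12\sqrt{\mathrm{Var}_\pi f_T}$. ∎

### 7.3 SAMPLING AND ESTIMATION

*Proof of Theorems 3.3 and 3.4.* We cap the total number of runs in advance. In Theorem 3.2, we use error $\delta$ divided by twice that cap. As long as $\tau\ge Z$, the runs can then be coupled with independent exact draws from $\pi$, with total failure probability at most $\delta/2$.

*Algorithm 2.* Initially $Z\le\tau\le ne^cZ\le n^2Z$. With $O(\ln(n/\delta))$ runs per round, all estimates are within $1/24$, except with probability $\delta/4$.

If the algorithm halves $\tau$, then $\beta\le1/3$, so $Z\le\tau/2$ and the condition $\tau\ge Z$ is preserved. It follows that the algorithm stops within the allowed number of rounds. When it stops, $1/4\le\beta\le1/2$.

*Sampling.* Conditioned on $V$, the law $\pi$ equals $p$. Among $O(\ln(2/\delta))$ further runs, one ends in $V$ except with probability $\delta/4$. We return the first such endpoint, or the top vector if there is none.

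*Estimation.* Use $r=O(\epsilon^{-2}\ln(2/\delta))$ further runs. Hoeffding's inequality controls $\hat\beta$. The function $\ln(\beta/(1-\beta))$ is Lipschitz near $[1/4,1/2]$, which gives the bound on $\hat Z$.

With high probability, $r'\ge r/8$ runs end in $V$. Given $r'$, their endpoints are independent draws from $p$, so $\mathbb E\|\hat F-\mathbb E_pf\|_2\le C/\sqrt{r'}$. The bounded differences inequality gives the bound on $\hat F$. A large enough constant in $r$ makes these failure probabilities sum to at most $\delta/4$.

*Exact sampling.* Let $c=0$. We use the standard correction by a residual distribution.

Find $w_{\max}$ with one search, and draw $v$ from the sampler above with $\delta=n^{-4}$. If $w(v)\ge w_{\max}/n^2$, keep it with probability $n/(n+1)$. In every other case, discard it.

Let $\tilde p(v)$ be the probability that $v$ is drawn and kept. A vector that can be kept has $p(v)\ge n^{-3}$, so
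$$\tilde p(v)\le\frac n{n+1}\big(p(v)+n^{-4}\big)\le p(v).$$

A discard has probability $O(1/n)$. In that case, read the whole database, which determines $\tilde p$, and sample proportionally to $p-\tilde p$. The output has law exactly $p$, and the extra expected cost is $O(1)$. ∎

### 7.4 VISIBILITY OF SEPARATED SETS

**Theorem 3.5.** *A $(\rho,a)$-separated database satisfies $\kappa(V)=O(n^{\chi(\rho,a)}\ln n)$ and $\kappa_{\rm s}(V)=O(n^{\gamma(1)}\ln n)$.*

*Proof.* Let $Y\subseteq V$ have size $m=n^b$. We claim that
$$h(Y)=\Omega(n^{-\gamma(b)}/\ln n).\tag{8}$$
For $b\le a$, this follows from $h(Y)\ge1/m$.

Let $b>a$ and $z=\sqrt{2\ln m}$. Greedy selection gives $\ell\ge n^{b-a}$ vectors of $Y$ with pairwise inner products at most $\rho$. For every $x\in[0,z]$, Proposition 2.1 gives
$$h(Y)\ge H_Y(z)\ge\tfrac12\min\{1,\ell\bar\Phi(x)\}\cdot\bar\Phi\Big(\frac{z-sx}{\sqrt\rho}\Big).$$
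We bound the two factors using (1).

- If $b\le a/\rho$, take $x=sz$. They are $\Omega(n^{\rho b-a}/\sqrt{\ln n})$ and $\Omega(n^{-\rho b}/\sqrt{\ln n})$.
- If $b>a/\rho$, take $x=\sqrt{2(b-a)\ln n}$. They are $\Omega(1/\sqrt{\ln n})$ and $\Omega(n^{-\gamma(b)}/\sqrt{\ln n})$.

This proves (8).

The function $\gamma$ is continuous. On its second branch $\sqrt{b-a}\ge s\sqrt b$, which shows that $\gamma$ is nondecreasing and that $\gamma(b)\le b$. The bound on $\kappa_{\rm s}$ follows.

For $\kappa$, the maximum of $\min\{\gamma(b),1-b\}$ equals $1-b^*$, where $b^*\ge1/2$ is the unique solution of $\gamma(b)=1-b$. If $a\ge\rho/(1+\rho)$, this solution is $b^*=1-\min\{a,1/2\}$.

Otherwise $b^*$ lies on the second branch and satisfies $\sqrt{b^*}-\sqrt{\rho(1-b^*)}=s\sqrt{b^*-a}$. Squaring gives
$$2\sqrt{\rho\,b^*(1-b^*)}=\rho+(1-\rho)a.$$
In both cases $1-b^*=\chi(\rho,a)$. ∎

### 7.5 LOWER BOUND FOR ARBITRARY DATABASES

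A *cap* is the intersection of the unit sphere with a halfspace. Its measure is its probability under the uniform law.

**Lemma 7.3.** *Let $d\ge\ln^2n$, $|Y|=m\le n$ and $\mu\ge1/m$. A fixed cap of measure at most $\mu$ meets $UY$ with probability $O(\mu\,m\,h(Y))$.*

*Proof.* Let $\omega$ be a uniform unit vector and $v$ a fixed one. The density of $\sqrt d\,\omega\cdot v$ is $\Theta(1)\,(1-x^2/d)^{(d-3)/2}$. For $0\le x\le\sqrt{2\ln n}+1$ we have $x^4/d=O(1)$, so this density is $\Omega(e^{-x^2/2})$.

Integrating over $[z,z+1]$ gives a constant $C_1\ge1$ such that
$$\Pr[\omega\cdot v\ge z/\sqrt d]\ge\bar\Phi(z)/C_1\qquad\text{for }0\le z\le\sqrt{2\ln n}.\tag{9}$$

If $C_1\mu\ge1/2$, the lemma holds because $mh(Y)\ge1$. Otherwise choose $z$ with $\bar\Phi(z)=C_1\mu$, so that $0<z\le z_m$. By (9), the threshold of the given cap is at least $z/\sqrt d$.

The length and direction of $g$ are independent. The probability that the cap meets $UY$ is therefore at most
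$$\Pr\Big[\max_{v\in Y}\omega\cdot v\ge z/\sqrt d\Big]\le\frac{H_Y(z)}{\Pr[\|g\|^2\ge d]}.$$
The denominator is bounded below by a positive constant. By Lemma 3.1, the numerator is at most $C_1\mu\,m\,h(Y)$. ∎

*Proof of Theorem 4.1.* We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It says that $O(\mu^{-1}(d\ln(2/\mu)+\ln(1/\delta)))$ independent uniform points meet every cap of measure at least $\mu$, with probability at least $1-\delta$.

*The decoys.* Put $\mu_k=C_2kd\ln n/m$ for a large constant $C_2$. For each $k$ with $\mu_k<1$, form $k$ disjoint groups of $\lfloor m/k\rfloor$ decoys. Apply the theorem to each group with $\delta=n^{-3}$. With probability at least $1-1/n$, the following holds for all $k$:

> (∗) Every cap containing fewer than $k$ decoys has measure at most $\mu_k$.

*The executions rarely differ.* Fix $V_0$ satisfying (∗), and fix the algorithm's coins. Its execution on $V_0$, of cost $Q$, is then independent of $U$ and $I$. The execution on $V_1$ is identical unless one of two events occurs.

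1. A vector retrieved from $V_0$ has its index in $I$. This has probability at most $Qm/(n-m)$. It cannot happen in the search-only model.
2. In some $\mathrm{Search}(q,k)$, either $k>m$, or a vector of $UY$ scores strictly above the $k$th best decoy. Ties go to the decoys, which have the smallest indices.

Consider the second event for a search with $k\le m$. Among unit vectors of the form $(v,0)$, those scoring strictly above the $k$th best decoy form a cap, possibly empty, that contains fewer than $k$ decoys. By (∗) and Lemma 7.3, the event has probability $O(k\,d\,h(Y)\ln n)$. For $k>m$ this bound is trivial, since $mh(Y)\ge1$.

Summing over the operations, the two executions differ with probability at most
$$Q\cdot O\big(d\,h(Y)\ln n+m/n\big).\tag{10}$$
The term $m/n$ is absent in the search-only model.

*The executions must often differ.* The partition function is at most $m+1/n$ on $V_0$ and at least $2m$ on $V_1$. A sample from $p$ is a non-decoy with probability at most $1/n$ on $V_0$, and at least $1/2$ on $V_1$.

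So whenever both databases lie in $\mathcal C$, an algorithm for either task has different executions with probability at least $0.3-1/n$ over its coins. Both lie in $\mathcal C$ and (∗) holds with probability at least $0.99-1/n$.

Let $\bar Q$ be the supremum of the expected cost over $\mathcal C$. Averaging (10) over the coins and over those $V_0\in\mathcal C$ that satisfy (∗) gives
$$\bar Q\cdot O\big(d\,h(Y)\ln n+m/n\big)\ge1/4.\qquad∎$$

### 7.6 LOWER BOUND FOR SEPARATED DATABASES

*Proof of Theorem 4.2.* Fix $b\in(0,1]$. We construct a $(\rho,a)$-separated set $Y$ of size $n^{b-o(1)}$ with
$$h(Y)\le n^{-\gamma(b)+o(1)}.\tag{11}$$

Let $\epsilon=1/\ln n$. Random selection gives unit vectors $e_1,\dots,e_n$ in dimension $\Theta(\ln^3n)$ with pairwise inner products at most $\epsilon$. Put
$$\rho'=\rho-2\epsilon,\qquad s'=\sqrt{1-\rho'-\epsilon^2},\qquad a'=\min\{a,b\},\qquad\ell=\lfloor n^{b-a'}\rfloor,$$
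and let
$$Y=\big\{(\sqrt{\rho'},\ s'e_i,\ \epsilon e_j):\ i\le\ell,\ j\le n^{a'}\big\}.$$
Vectors with different $i$ have inner product at most $\rho'+\epsilon+\epsilon^2\le\rho$. Distinct vectors with the same $i$ are at distance at least $\epsilon$.

Split $g=(g_0,g',g'')$ according to the three blocks, and let $X=\max_{i\le\ell}g'\cdot e_i$. Except with probability $n^{-3}$, the third block adds at most $3\epsilon\sqrt{\ln n}=o(1)$ to every score. Hence
$$h(Y)\le n^{-3}+\Pr\big[\sqrt{\rho'}\,g_0+s'X\ge z'\big],\qquad z'=(1-o(1))\sqrt{2b\ln n}.$$
A union bound over $i$ bounds the last probability by $\ell e^{-z'^2/2}=n^{-a'+o(1)}$. This proves (11) when $b\le a/\rho$.

Now let $b>a/\rho$, and put $\zeta=\sqrt{2\ln\ell}$. For $0\le t\le\zeta$, Jensen's inequality gives
$$\mathbb Ee^{tX}\le\big(\mathbb Ee^{\zeta X}\big)^{t/\zeta}\le\big(\ell e^{\zeta^2/2}\big)^{t/\zeta}=e^{t\zeta}.$$
Take $\lambda=(z'-s'\zeta)/\rho'$. Since $s\sqrt b<\sqrt{b-a}\le\sqrt b$, we have $0\le\lambda s'\le\zeta$ for large $n$. The Chernoff bound then gives
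$$\Pr\big[\sqrt{\rho'}\,g_0+s'X\ge z'\big]\le e^{\lambda^2\rho'/2+\lambda s'\zeta-\lambda z'}=e^{-(z'-s'\zeta)^2/(2\rho')}=n^{-\gamma(b)+o(1)}.$$
This completes the proof of (11).

If $|Y|>n/4$, shrink it as in Section 4.1. Apply Theorem 4.1 with $\eta=\sqrt{\rho/2}$, so that $\|\theta\|=O(\ln n)$. With probability $1-o(1)$, every inner product between a decoy or filler and any other vector is at most $\rho/2+o(1)$. Both databases are then $(\rho,a)$-separated, with minimum distance at least $1/\ln n$.

The expected cost is therefore at least $n^{\min\{\gamma(b),\,1-b\}-o(1)}$, and at least $n^{\gamma(b)-o(1)}$ in the search-only model. Take $b=b^*$ from Section 7.4 in the first case, and $b=1$ in the second. ∎
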